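# Sparse Drift Recovery from Repeated Short Trajectories: Optimal Rates and a Sampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ independent paths of a $d$-dimensional diffusion, each recorded at $n$ times in $[0,1]$, whose drift is an $s$-sparse combination of $p$ Lipschitz functions. Bayraktar and Dion-Blanc proved an oracle inequality for the Lasso in this model. It requires $N\gtrsim d^2p^2s$, and its discretisation term decays like $n^{-1/2}$. For the same estimator, we prove an oracle inequality with leading constant one, under a condition on $N$ that is logarithmic in $p$. The discretisation term decays like $1/n$, and this order is exact. We then remove that term with a short sequence of Lasso fits. In normalised models, the resulting estimator attains the minimax rate $\sqrt{s\log(ep/s)/N}$ once $n\ge Csd$, however large $N$ is. When $d\gg s\log(ep/s)$, this threshold is sharp: for $n\le sd$, an elliptic diffusion coefficient can alias the drift, and every estimator loses a factor of order at least $\sqrt{d/s}$.

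## 1 INTRODUCTION

When a dynamical system is observed through repeated short experiments, one must decide how many paths to collect and how often to record each of them. We study both questions for the equation

$$\mathrm dX_t=-b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,\qquad X_0=0,\quad t\in[0,1].\tag{1}$$

Here $W$ is a Brownian motion in $\mathbb R^d$, the coefficient $\sigma$ is known, and $b$ has $s$ active coefficients in a dictionary of size $p$. The data are $N$ independent paths recorded with step $1/n$. Our benchmark is the rate of sparse linear regression,

$$\eta_N:=\sqrt{s\log(ep/s)/N}.$$

**Related work.** The closest result is due to Bayraktar and Dion-Blanc [2026], who built on the ergodic analyses of Ciołek et al. [2025] and Amorino et al. [2025]. With a restricted eigenvalue of order one, their Theorems 3.1 and 3.4 give an $\ell_2$ error of order

$$\log(nN)\sqrt{\frac{ds\log p}{N}}+d\log^2(nN)\sqrt{\frac{s^3\log p}{n}},\qquad\text{provided }N\gtrsim d^2p^2s\log(ep/s)\log^4(nN).$$

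The condition excludes $p>N$, and the second term is negligible only if $n$ grows faster than $N$.

Sharper results are known for linear drifts. Nakakita [2025] obtains the rate $\eta_N$ from continuously observed Ornstein–Uhlenbeck paths and leaves discrete observation open. Dexheimer and Jeszka [2026] prove sharp oracle inequalities for one ergodic Lévy-driven Ornstein–Uhlenbeck path. Their discretisation error is of first order in the step, and its analysis uses the explicit solution. For nonlinear drifts, Amorino et al. [2025] remark that Itô's formula can improve the condition on the step. That route differentiates the drift twice.

**Contributions.** The rates below are stated for normalised models, defined in Section 2.1. The upper bounds also cover general Lipschitz dictionaries.

- **Oracle inequality.** The leading constant is one and the stochastic error is $\eta_N$. It suffices that $N\gtrsim s\log(es)\log(2p)$.
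- **Exact discretisation error.** If $\sigma$ has a bounded Lipschitz constant and $n\ge sd$, the error of the Lasso is $O(\eta_N+\sqrt s\,d/n)$. Neither term can be improved. The drift need only be Lipschitz.
- **Removal of the bias.** A corrected Lasso has error $O(\eta_N)$ whenever $n\ge Csd$, for any Lipschitz elliptic $\sigma$.
- **Sampling threshold.** For $n\le sd$, $d\gtrsim s\log(ep/s)$ and large $N$, no estimator has worst-case error of smaller order than $\sqrt{d/s}\,\eta_N$. The minimax rate therefore jumps when $n$ crosses a constant multiple of $sd$.

**Organisation of the paper.** Section 2 defines the model and the estimators. Section 3 gives the upper bounds and Section 4 the lower bounds. The proofs, and the sources of the techniques they use, are in Section A.

## 2 MODEL AND ESTIMATION METHOD

Put $h=1/n$ and $t_i=ih$. We observe $X^{(j)}_{t_i}$ for $0\le i\le n$ and $1\le j\le N$, and form the responses

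$$Y_i^j:=-n\big(X^{(j)}_{t_i}-X^{(j)}_{t_{i-1}}\big).$$

### 2.1 ASSUMPTIONS AND NOTATIONS

Let $\Phi=(\phi_1,\dots,\phi_p)$ and $b_\theta=\phi_0+\Phi\theta$, where $\theta$ lies in a closed convex set $\Theta\subset\mathbb R^p$. Fix $1\le s\le p$. Write $a=\sigma\sigma^T$, and $|\cdot|$ for the Euclidean norm. For arrays indexed by $(i,j)$, set

$$\langle F,G\rangle_N:=\frac1{nN}\sum_{i=1}^n\sum_{j=1}^N(F_i^j)^Ta^{-1}(X^{(j)}_{t_{i-1}})\,G_i^j,$$

with norm $\|\cdot\|_N$. A function $f$ is identified with the array $f(X^{(j)}_{t_{i-1}})$.

**Assumption 1 (Lipschitz).** *The functions $b,\phi_0,\dots,\phi_p$ are $L$-Lipschitz and have norm at most $L\sqrt d$ at the origin.*

**Assumption 2 (Sparsity).** *We have $b=b_{\theta_0}$ with $\theta_0\in\Theta$ and $\|\theta_0\|_0\le s$.*

**Assumption 3 (Ellipticity).** *The map $\sigma$ is Lipschitz, and $c_1^{-1}I_d\le a\le c_1I_d$.*

Let $\mathcal C$ be the cone of vectors $u$ whose $s$ largest absolute entries sum to at least $\|u\|_1/4$. On $\mathcal C$ we have $\|u\|_1\le4\sqrt s\|u\|_2$.

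**Assumption 4 (Identifiability).** *For some $\ell>0$, $\mathbb E\|\Phi u\|_N^2\ge\ell\|u\|_2^2$ for all $u\in\mathcal C$.*

Constants denoted by $C$, $c$ or $C_i$ depend only on $L$ and $c_1$. We write $\Lambda$ for the Lipschitz constant of $a$ in operator norm.

**Remark 2.1.** This is the setting of Bayraktar and Dion-Blanc [2026], with a smaller cone and without second derivatives of $\sigma$. A bound at the origin is implicit in their proofs. As in their Remark 2.1, the Lipschitz constant of $b$ is treated as bounded. One factor $s$ in their discretisation term comes from this constant, and we do not count its removal as a gain.

Two numbers $K\le M$ measure the size of the dictionary. With $F^2:=\max_{1\le k\le p}\frac1n\sum_i|\sigma^{-1}\phi_k(X_{t_{i-1}})|^2$, we require

$$\sup_{k\ge1,\ t\le 1}\mathbb E\exp\big(|\sigma^{-1}\phi_k(X_t)|^2/K^2\big)\le2,\qquad \mathbb E\big[F^2\mathbf 1_{F>M}\big]\le\frac{\ell}{128s}.\tag{2}$$

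By Jensen's inequality, $\kappa:=K/\sqrt\ell\ge1$.

**Remark 2.2.** Condition (2) is not an extra assumption. Section A.1 shows that we can always take, as we do, $K\le C\sqrt d$, and that

$$M^2\le C\min\{d+\log(2+s/\ell),\ K^2\log(2p\kappa)\}$$

is admissible. For a uniformly bounded dictionary, $K$ and $M$ are constants.

We call a model *normalised* if Assumptions 1–4 hold and $L,c_1,K,M,1/\ell$ are bounded by a fixed, sufficiently large absolute constant.

### 2.2 ESTIMATORS

For an array $Y'$ and $\lambda>0$, let $\operatorname{Lasso}(Y',\lambda)$ be any minimiser over $\Theta$ of

$$\|Y'-b_\theta\|_N^2+2\lambda\|\theta\|_1 .$$

Then $\widehat\theta=\operatorname{Lasso}(Y,\lambda)$ is the estimator of Bayraktar and Dion-Blanc [2026], whose tuning parameter equals $2\lambda/n$.

Let $\mathbb E_{\theta,x}$ refer to the diffusion with drift $b_\theta$ started at $x$. The bias of one response is

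$$r_\theta(x):=n\,\mathbb E_{\theta,x}[x-X_h]-b_\theta(x)=n\int_0^h\mathbb E_{\theta,x}[b_\theta(X_t)-b_\theta(x)]\,\mathrm dt .$$

For a given $\theta$, it can be evaluated by simulation. Take $\lambda_1$ from (4) below, let $m_*\ge0$ be the least integer with $2^{m_*}\lambda_1\ge\ell/s$, and put $\lambda^{(m)}=2^{m_*-m}\lambda_1$. Define

$$\theta^{(0)}=\operatorname{Lasso}(Y,\lambda^{(0)}),\qquad\theta^{(m)}=\operatorname{Lasso}\big(Y-r_{\theta^{(m-1)}},\lambda^{(m)}\big).$$

The *corrected Lasso* is $\widetilde\theta=\theta^{(m_*)}$. It requires $O(\log(2+N\ell))$ fits, all on the same data.

Centring increments by their exact conditional mean goes back to the martingale estimating functions of Bibby and Sørensen [1995]. Geometrically decreasing penalties are familiar from homotopy methods [Xiao and Zhang, 2013].

## 3 THEORETICAL STUDY OF THE ESTIMATORS

### 3.1 HIGH PROBABILITY RANDOM SETS

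We have $Y=b+R+\xi$, where

$$R_i^j=n\int_{t_{i-1}}^{t_i}\big(b(X^{(j)}_t)-b(X^{(j)}_{t_{i-1}})\big)\mathrm dt,\qquad\xi_i^j=-n\int_{t_{i-1}}^{t_i}\sigma(X^{(j)}_t)\,\mathrm dW^{(j)}_t .$$

With $\rho_\lambda:=\lambda^2s/(\kappa\ell)$, define

$$\begin{aligned}
\mathcal T_{\rm mart}&:=\Big\{\langle\xi,\Phi u\rangle_N\le\tfrac18\|\Phi u\|_N^2+\tfrac\lambda8\|u\|_1+\tfrac12\rho_\lambda\ \text{ for all }u\in\mathbb R^p\Big\},\\
\mathcal T_{\rm disc}&:=\Big\{\max_{k\ge1}|\langle R,\phi_k\rangle_N|\le\lambda/8\Big\},\\
\mathcal T_{\rm comp}&:=\Big\{\|\Phi u\|_N^2\ge\tfrac\ell2\|u\|_2^2\ \text{ for all }u\in\mathcal C\Big\}\cap\Big\{\max_{k\ge1}\|\phi_k\|_N^2\le2K^2\Big\}.
\end{aligned}$$

The division into three sets follows Amorino et al. [2025] and Bayraktar and Dion-Blanc [2026]. Our martingale set lets the quadratic part of the contrast absorb some of the noise. This allows $\log(ep/s)$ in place of $\log p$, as in Bellec et al. [2018] for linear regression.

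### 3.2 ORACLE INEQUALITY

**Theorem 3.1.** *On $\mathcal T_{\rm mart}\cap\mathcal T_{\rm disc}\cap\mathcal T_{\rm comp}$, every $\theta\in\Theta$ with $\|\theta\|_0\le s$ satisfies*

$$\|b_{\widehat\theta}-b\|_N^2+\frac\lambda2\|\widehat\theta-\theta\|_1\le\|b_\theta-b\|_N^2+\frac{11\lambda^2s}{\ell}.\tag{3}$$

*Under Assumption 2, we also have $\|\widehat\theta-\theta_0\|_2\le9\lambda\sqrt s/\ell$ on this event.*

Inequality (3) does not require $b$ to belong to the model. For $\varepsilon\in(0,1/4)$ and sufficiently large constants, put

$$\begin{aligned}
\lambda_1&:=C_1K\sqrt{\frac{\log(ep/s)+s^{-1}\log(1/\varepsilon)}N},\\
\lambda_2&:=C_2\min\Big\{(1+\Lambda K)\frac dn,\ K\sqrt{\frac dn}\Big\}+C_2K\sqrt{\frac{d\log(2p/\varepsilon)}{nN}},\\
N_1&:=C_3\frac{sM^2}\ell\Big[\log\Big(\frac{esM^2}\ell\Big)\log(2p)+\log\frac1\varepsilon\Big].
\end{aligned}\tag{4}$$

**Theorem 3.2.** *Under Assumptions 1, 3 and 4, if $\lambda\ge\max\{\lambda_1,\lambda_2\}$ and $N\ge N_1$, then*

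$$\mathbb P(\mathcal T_{\rm mart}\cap\mathcal T_{\rm disc}\cap\mathcal T_{\rm comp})\ge1-4\varepsilon .$$

*Proof.* Section A.3 shows that $\mathbb P(\mathcal T_{\rm mart}^c\cap\mathcal T_{\rm comp})\le\varepsilon$, $\mathbb P(\mathcal T_{\rm disc}^c)\le\varepsilon$ and $\mathbb P(\mathcal T_{\rm comp}^c)\le2\varepsilon$. ∎

### 3.3 CONVERGENCE RATES

**Corollary 3.3.** *Under Assumptions 1–4, let $N\ge N_1$, $n\ge sd$ and $\lambda=\max\{\lambda_1,\lambda_2\}$. With probability at least $1-4\varepsilon$,*

$$\|\widehat\theta-\theta_0\|_2\le\frac{CK}\ell\sqrt{\frac{s\log(ep/s)+\log(1/\varepsilon)}N}+\frac{C(1+\Lambda K)}{\ell}\,\frac{\sqrt s\,d}n .$$

*Proof.* Since $\log(ep)\le s\log(ep/s)$, the last term of $\lambda_2$ is at most $C\lambda_1$. Apply Theorems 3.1 and 3.2. ∎

The corrected Lasso has no discretisation term, and its guarantee does not involve $\Lambda$.

**Theorem 3.4.** *Under Assumptions 1–4, let $N\ge N_1$ and*

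$$n\ge C_4\,\kappa\Big(\frac{sd}\ell+\sqrt d\Big).\tag{5}$$

*With probability at least $1-4\varepsilon$,*

$$\|b_{\widetilde\theta}-b\|_N^2\le\frac{11\lambda_1^2s}\ell,\qquad\|\widetilde\theta-\theta_0\|_1\le\frac{22\lambda_1s}\ell,$$

$$\|\widetilde\theta-\theta_0\|_2\le\frac{9C_1K}\ell\sqrt{\frac{s\log(ep/s)+\log(1/\varepsilon)}N}.$$

*This remains true if each array $r_{\theta^{(m-1)}}$ is computed with error at most $\frac14\rho_{\lambda^{(m)}}^{1/2}$ in $\|\cdot\|_N$.*

In a normalised model with fixed $\varepsilon$, the error is therefore $O(\eta_N)$ as soon as $N\ge Cs\log(es)\log(2p)$ and $n\ge Csd$.

## 4 LOWER BOUNDS

A *normalised family* consists of a known $\sigma$, a known dictionary, and a set of values of $\theta_0$, each of which gives a normalised model. Constants in this section are absolute. We take $\Theta=\mathbb R^p$ and assume

$$p\ge16s,\qquad d\ge C_5\,s\log(ep/s).$$

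**Theorem 4.1.** *In each case below there is a normalised family in which every estimator $T$ satisfies $\sup_{\theta_0}\mathbb P_{\theta_0}(\|T-\theta_0\|_2\ge c\,\mathfrak r)\ge1/2$.*

- *(a) For any $n$, with $\sigma=I_d$: $\ \mathfrak r=\min\{1,\eta_N\}$.*
- *(b) For $n\le sd$, with a smooth diagonal $\sigma$: $\ \mathfrak r=\min\big\{s^{-1/2},\ \frac d{\sqrt{n+d}}\,\eta_N\big\}$.*
- *(c) For any $n$, with $\sigma=I_d$: $\ \mathfrak r=\min\big\{s^{-1/2},\ \frac{\sqrt s\,d}n\,\eta_N\big\}$.*

Parts (a) and (b), together with Theorem 3.4, locate the threshold. For large $N$, the minimax error over normalised families is of order $\eta_N$ when $n\ge Csd$, and at least $c\sqrt{d/s}\,\eta_N$ when $n\le sd$.

In (b), the diffusion coefficient makes an average of many coordinates rotate once per sampling interval. A drift proportional to this average is visible at the recorded states, but its integral between them nearly cancels. Part (c) shows that $n$ must grow with the dimension even when $\sigma$ is constant.

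The bias of the uncorrected Lasso persists above the threshold.

**Proposition 4.2.** *For $n\ge sd$ there is a normalised model with $\sigma=I_d$ in which, for $N\ge N_1$ and with probability at least $1-3\varepsilon$,*

$$\inf_{\lambda\ge\lambda_1}\|\operatorname{Lasso}(Y,\lambda)-\theta_0\|_2\ge\frac{\sqrt s\,d}{6n}-C\sqrt s\,\lambda_1 .$$

## 5 CONCLUSION AND LIMITATIONS

In normalised models, the optimal rate is attainable with a number of paths nearly linear in $s$ and with order $sd$ time points per path. The Lasso needs a bias correction to reach it at this sampling frequency.

We prove sharpness of the threshold only when $d$ is large compared with $s$. For $\sigma=I_d$, our bounds place it between $\sqrt s\,d$ and $sd$. The exact minimax rate below the threshold remains open. These are worst-case statements, and special dictionaries, such as linear ones, may need fewer observations. Finally, the tuning uses $s$ and bounds on the model constants, and we have not studied the cost of the simulations or their numerical performance.

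---

## Supplementary Material

## A PROOFS

We use standard properties of the Orlicz norms $\psi_1,\psi_2$ [Vershynin, 2018, Chapter 2] and the entropy inequality

$$\mathbb E_QG\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^G.\tag{6}$$

Also, if $V_1,\dots,V_N$ are independent and $\mathbb Ee^{V_j}\le2$, Markov's inequality gives

$$\mathbb P\Big(\frac1N\sum_jV_j>2\Big)\le e^{-N}.\tag{7}$$

### A.1 TECHNICAL LEMMAS

**Lemma A.1.** *Let $X$ start at $x$ and solve the equation in (1) with a $45L$-Lipschitz drift $\tilde b$ such that $|\tilde b(0)|\le45L\sqrt d$. Let $\dot x_t=-\tilde b(x_t)$ with $x_0=x$. For $T\le1$ and $z\ge0$,*

$$\sup_{t\le T}|x_t-x|\le CT(\sqrt d+|x|),\qquad\mathbb P\Big(\sup_{t\le T}|X_t-x_t|^2>CT(d+z)\Big)\le e^{-z}.$$

*Proof.* Put $Q_t=\int_0^t\sigma(X_r)\mathrm dW_r$. Gronwall's lemma gives the first bound and $\sup_{t\le T}|X_t-x_t|\le C\sup_{t\le T}|Q_t|$.

We bound $Q$ by the method of mixtures. Average the exponential martingale of $\langle y,Q_t\rangle$ over $y\sim\mathcal N(0,I_d/(c_1T))$. The result is a nonnegative martingale of mean one, which is at least $2^{-d/2}\exp(|Q_t|^2/(4c_1T))$ for $t\le T$. The maximal inequality finishes the proof. ∎

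For the solution of (1), the lemma and the Markov property give $\mathbb E|X_t|^2\le Cdt$ and

$$\Big\|\sup_{t\le1}|X_t|\Big\|_{\psi_2}\le C\sqrt d,\qquad\Big\|\sup_{t\le r\le t+h}|X_r-X_t|\Big\|_{\psi_2}\le C\sqrt{dh}.\tag{8}$$

*Proof of Remark 2.2.* Since $|\sigma^{-1}\phi_k(x)|\le C(\sqrt d+|x|)$, the bound on $K$ follows from (8). We have $\mathbb P(F^2>A+Bz)\le e^{-z}$ with $(A,B)=(Cd,C)$ by Lemma A.1, and with $(A,B)=(K^2\log(2p),K^2)$ by a union bound. In both cases, Cauchy–Schwarz gives $\mathbb E[F^2\mathbf 1_{F^2>A+Bz}]\le CAe^{-z/2}$. Take $z=2\log(C'As/\ell)$ with $C'$ large. ∎

The next lemma controls the design. For scalar measurements, bounds with an extra logarithm are due to Haviv and Regev [2017] and Brugiapaglia et al. [2020]. Entropic descent was used to sharpen such bounds by Burstein et al. [2026a,b], and we claim no novelty for that case. A path contributes many dependent rows, so we need a matrix version. We obtain it with Gaussian updates and a PAC-Bayesian argument in the style of Catoni [2007].

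**Lemma A.2.** *Let $Z_1,\dots,Z_N$ be independent copies of a random matrix $Z$ with any number of rows and $p$ columns, each of norm at most one. Let $\delta,\varepsilon\in(0,1)$ and $N\ge C\delta^{-1}[\log(e/\delta)\log(2p)+\log(1/\varepsilon)]$, with $C$ absolute. With probability at least $1-\varepsilon$,*

$$\frac1N\sum_j|Z_ju|^2\ge\frac78\,\mathbb E|Zu|^2-\delta\|u\|_1^2\quad\text{for all }u\in\mathbb R^p.$$

*Proof.* Fix $2N$ matrices $z_1,\dots,z_{2N}$ whose columns have norm at most one. Append the negatives of the columns, and call the resulting columns $z_{jk}$, $k\le2p$. Each $u$ with $\|u\|_1\le1$ is then represented by a probability vector $v$. Set $\alpha=1/40$, $\beta=\delta/4$ and $\tau_l=\alpha2^{-l-1}$.

*Step 1: approximation.* Start at level $l=0$ with the uniform probability vector $w$, and read a sequence of instructions of two kinds.

- The instruction "next" stores $w_l:=w$ and increases $l$ by one.
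- An instruction $(j,g)$ multiplies the $k$th entry of $w$ by $\exp(\tau_l\langle g,z_{jk}\rangle/2)$ and renormalises.

Under a reference law $P$, the instructions are independent. Each is "next" with probability $1/2$. Otherwise $j$ is uniform and $g$ is an independent standard Gaussian vector.

Under the law $Q_v$, we compute $E=\{j:|z_j(v-w)|>\tau_l\}$ at each step. If $|E|\le2N\beta$, the instruction is "next". Otherwise $j$ is uniform in $E$ and $g\sim\mathcal N(y,I)$, where $y$ is the unit vector in the direction of $z_j(v-w)$.

Write $\eta=\tau_l/2$. By Jensen's inequality and Hoeffding's lemma, an update under $Q_v$ decreases $\mathrm{KL}(v\|w)$, in conditional expectation, by at least

$$\eta\langle y,z_jv\rangle-\log\sum_kw(k)\,e^{\eta\langle y,z_{jk}\rangle+\eta^2/2}\ge\eta\langle y,z_j(v-w)\rangle-\eta^2\ge\tau_l^2/4 .$$

This potential is nonnegative and starts below $\log(2p)$. Hence the numbers $m_l$ of updates at each level satisfy

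$$\sum_l4^{-l}\,\mathbb E_{Q_v}m_l\le16\alpha^{-2}\log(2p).$$

In particular, every level ends almost surely.

For $t\in(2^{-l-1},2^{-l}]$, let $H_t$ be the relative entropy of $Q_v$ with respect to $P$, for the sequence stopped at the end of level $l$. The chain rule gives

$$H_t\le(l+1)\log2+\log(4/\beta)\sum_{l'\le l}\mathbb E_{Q_v}m_{l'} .$$

Therefore

$$\int_0^12tH_t\,\mathrm dt\le C\log(4/\beta)\log(2p).\tag{9}$$

*Step 2: splitting.* Let $J$ contain one uniformly chosen element of each pair $\{j,N+j\}$, independently across pairs. For a fixed set $A$, put $G(A)=(1-\alpha)|A\setminus J|-|A\cap J|$. Each pair contributes to $\mathbb E_Je^{\alpha G(A)}$ a factor $1$, $e^{-\alpha^2}$ or $e^{-\alpha^2/2}\cosh(\alpha-\alpha^2/2)$. Hence $\mathbb E_Je^{\alpha G(A)}\le1$.

For $t\in(2^{-l-1},2^{-l}]$, let $A_t=\{j:|z_jw_l|>t\}$, and define

$$\Xi=\int_0^12t\,\log\mathbb E_Pe^{\alpha G(A_t)}\,\mathrm dt .$$

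This variable does not depend on $v$, and $\mathbb E_Je^\Xi\le1$ by Jensen's inequality. Under $Q_v$, we have $|z_j(v-w_l)|\le\alpha t$ for all but $2N\beta$ indices, so

$$G(A_t)\ge(1-\alpha)\#\{j\notin J:|z_jv|>(1+\alpha)t\}-\#\{j\in J:|z_jv|>(1-\alpha)t\}-2N\beta .$$

Apply (6) to $\alpha G(A_t)$, integrate against $2t\,\mathrm dt$, and use (9). Since $(1-\alpha)^3/(1+\alpha)^2\ge7/8$, we get

$$D:=\sup_{\|u\|_1\le1}\Big[\frac78\sum_{j\notin J}|z_ju|^2-\sum_{j\in J}|z_ju|^2\Big]\le D_0+C'\Xi,$$

where $D_0=2N\beta+C\log(4/\beta)\log(2p)$ and $C'=(1-\alpha)^2/\alpha$.

*Step 3: averaging.* Let the $z_j$ now be independent copies of $Z$. The two halves are independent samples, and $\mathbb Ee^{(D-D_0)/C'}\le1$. By conditional Jensen, this persists when the first sum in $D$ is replaced by $N\mathbb E|Zu|^2$. The resulting supremum is at most $D_0+C'\log(1/\varepsilon)\le N\delta$ with probability at least $1-\varepsilon$. Homogeneity gives the claim. ∎

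The following lemma yields a first-order bias without second derivatives of $b$. Its energy identity is an analytic form of the forward–backward decomposition of Lyons and Zheng [1988]. The entropy argument comes from Nash [1958].

**Lemma A.3.** *Let $g:\mathbb R^d\to\mathbb R^d$ be continuous with linear growth. Put $G_0=\sup_t\|g(X_t)\|_{L^2}$ and $G_1=\sup_{|t-r|\le h}\|g(X_t)-g(X_r)\|_{L^2}$. Then*

$$\Big|\sum_{i=2}^n\int_{t_{i-1}}^{t_i}\mathbb E\langle g(X_{t_{i-1}}),b(X_t)-b(X_{t_{i-1}})\rangle\,\mathrm dt\Big|\le C\sqrt{dh}\,G_1+Ch(\sqrt d+\Lambda d)\,G_0 .$$

*Proof.* *Step 1: regularisation.* The law of $X$ depends only on $(b,a)$, so take $\sigma=a^{1/2}$. By (8) and approximation, we may assume that $g$ is smooth with compact support.

Compose $b$ with the projection onto a large ball, then mollify $b$ and $a$. This preserves the Lipschitz and ellipticity constants, and the corresponding solutions converge in $L^2$, uniformly in time. We may therefore assume that $b$ and $a$ are smooth and bounded, with bounded derivatives.

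The density $\mu_t$ of $X_t$ is then smooth. Locally uniformly in $t>0$, it has two-sided Gaussian bounds, and its derivatives have Gaussian upper bounds [Friedman, 1964, Chapter 9; Aronson, 1968]. The same upper bounds hold for solutions of the forward equation with smooth, compactly supported data. We use these facts only to justify integrations by parts.

The forward equation is

$$\partial_t\mu=\operatorname{div}\mathcal J,\qquad\mathcal J=\tfrac12a\nabla\mu+\beta\mu,\qquad\beta=b+\tfrac12\operatorname{div}a .$$

Since $|\operatorname{div}a|\le\Lambda d$, we have $\|\beta(X_t)\|_{L^2}\le V:=C(\sqrt d+\Lambda d)$.

*Step 2: Fisher information.* Let $I_t=\int|\nabla\mu_t|^2/\mu_t$, $H_t=-\int\mu_t\log\mu_t$ and $\widetilde H_t=H_t+c_1V^2t$. Then

$$H_t'\ge\frac{I_t}{2c_1}-V\sqrt{I_t},\qquad\text{so}\qquad\widetilde H'_t\ge\frac{I_t}{4c_1}.$$

Stam's inequality $I_t\ge2\pi ed\,e^{-2H_t/d}$ now gives $(e^{2\widetilde H_t/d})'\ge\pi e/c_1$. Hence $\widetilde H_t\ge\frac d2\log(ct)$. On the other hand, $\mathbb E|X_t|^2\le Cdt$ implies $H_t\le\frac d2\log(Ct)$. It follows that

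$$\int_{t/2}^tI_r\,\mathrm dr\le4c_1(\widetilde H_t-\widetilde H_{t/2})\le CV^2.$$

Cauchy–Schwarz on each dyadic interval yields

$$\int_0^1\sqrt{I_r}\,\mathrm dr\le CV.\tag{10}$$

*Step 3: energy identity.* Fix $i\ge2$, and let $q_r(x)=\mathbb E[g(X_{t_{i-1}})\mid X_r=x]$ for $r\ge t_{i-1}$. Each component $q^l$ is bounded, and $q^l\mu$ solves the forward equation. Thus

$$\partial_r(q^l\mu)=\operatorname{div}\big(\tfrac12\mu a\nabla q^l+q^l\mathcal J\big),$$

$$\partial_r\big((q^l)^2\mu\big)=\operatorname{div}\big(q^l\mu a\nabla q^l+(q^l)^2\mathcal J\big)-\mu\,\nabla q^l\cdot a\nabla q^l .$$

Put $\mathcal E_r=\sum_l\int\mu_r\nabla q_r^l\cdot a\nabla q_r^l$. Integrating the second identity gives

$$\int_{t_{i-1}}^{t_i}\mathcal E_r\,\mathrm dr=\mathbb E|g(X_{t_{i-1}})-q_{t_i}(X_{t_i})|^2\le G_1^2,$$

because conditional expectation is the best $L^2$ predictor. The first identity, with $\|\nabla b\|_{\rm op}\le L$ and $\|\nabla b\|_{\rm HS}\le L\sqrt d$, gives

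$$\Big|\frac{\mathrm d}{\mathrm dr}\mathbb E\langle g(X_{t_{i-1}}),b(X_r)\rangle\Big|=\Big|\sum_l\int\nabla b^l\cdot\big(\tfrac12\mu a\nabla q^l+q^l\mathcal J\big)\Big|\le C\sqrt{d\,\mathcal E_r}+CG_0(\sqrt{I_r}+V).$$

The $i$th integrand in the statement is therefore bounded in absolute value by

$$C\sqrt{dh}\,G_1+CG_0\int_{t_{i-1}}^{t_i}(\sqrt{I_r}+V)\,\mathrm dr.$$

Integrate, sum over $i$, and use (10). ∎

**Lemma A.4.** *Suppose that Assumptions 1–3 hold and $n\ge\sqrt d$. Put $\omega(x)=\sqrt{dh}+h|x|$. If $w=\theta-\theta_0$ satisfies $\|w\|_1\le44$, then*

$$|r_{\theta_0}(x)|\le C\omega(x),\qquad|r_\theta(x)-r_{\theta_0}(x)|\le C\|w\|_1\,\omega(x)+Ch\sqrt d\,|\Phi(x)w| .$$

*Proof.* Let $f=\Phi w$, which is $L\|w\|_1$-Lipschitz. Lemma A.1 applies to $b_\theta=b+f$ and gives $\mathbb E_{\theta,x}|X_t-x|^2\le C\omega(x)^2$ for $t\le h$. This proves the first bound. Next,

$$r_\theta(x)-r_{\theta_0}(x)=n\int_0^h\mathbb E_{\theta,x}[f(X_t)-f(x)]\,\mathrm dt+n\int_0^h(\mathbb E_{\theta,x}-\mathbb E_{\theta_0,x})\,b(X_t)\,\mathrm dt .$$

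The first term has norm at most $C\|w\|_1\omega(x)$. By Girsanov's theorem, the relative entropy of the two laws on $[0,h]$ is

$$\mathrm{KL}=\frac12\mathbb E_{\theta,x}\int_0^h|\sigma^{-1}f(X_t)|^2\mathrm dt\le Ch\big(|f(x)|+\|w\|_1\omega(x)\big)^2 .$$

For a unit vector $y$, Lemma A.1 shows that the centred variable $\langle y,b(X_t)\rangle$ has $\psi_2$ norm at most $C\sqrt{dh}$ under $\mathbb P_{\theta_0,x}$. Apply (6) to its multiples and optimise. The second term is then at most $C\sqrt{dh\,\mathrm{KL}}$. Since $h\sqrt d\le1$, the result follows. ∎

### A.2 PROOF OF THEOREM 3.1

We prove a deterministic statement that will be used again.

**Lemma A.5.** *On $\mathcal T_{\rm comp}$, let $b'$ and $e$ be arrays such that*

$$\langle e,\Phi u\rangle_N\le\tfrac14\|\Phi u\|_N^2+\tfrac\lambda4\|u\|_1+\rho_\lambda\quad\text{for all }u.\tag{11}$$

*Then $\widehat\theta=\operatorname{Lasso}(b'+e,\lambda)$ satisfies (3) with $b'$ in place of $b$. If $b'=b_\theta$ for an $s$-sparse $\theta\in\Theta$, then $\|\widehat\theta-\theta\|_2\le9\lambda\sqrt s/\ell$.*

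*Proof.* Let $S$ be the support of $\theta$, $u=\widehat\theta-\theta$ and $D=\|b_{\widehat\theta}-b'\|_N^2-\|b_\theta-b'\|_N^2$. As in Koltchinskii et al. [2011], first-order optimality on the convex set $\Theta$ gives

$$D+\|\Phi u\|_N^2\le2\langle e,\Phi u\rangle_N+2\lambda(\|\theta\|_1-\|\widehat\theta\|_1).$$

Using (11) and $\|\theta\|_1-\|\widehat\theta\|_1\le\|u_S\|_1-\|u_{S^c}\|_1$, we obtain

$$D+\tfrac12\|\Phi u\|_N^2+\tfrac\lambda2\|u\|_1\le\lambda(3\|u_S\|_1-\|u_{S^c}\|_1)+2\rho_\lambda .\tag{12}$$

If $u\notin\mathcal C$, the bracket is negative. If $u\in\mathcal C$, then

$$3\lambda\|u_S\|_1\le3\lambda\sqrt{2s/\ell}\,\|\Phi u\|_N\le\tfrac12\|\Phi u\|_N^2+9\lambda^2s/\ell .$$

Since $\rho_\lambda\le\lambda^2s/\ell$, this proves (3).

Now let $b'=b_\theta$. If $u\in\mathcal C$, then (3) gives $\|u\|_2^2\le22\lambda^2s/\ell^2$. Otherwise (12) gives $\|\Phi u\|_N^2\le2\rho_\lambda$ and $\|u\|_1\le4\rho_\lambda/\lambda$.

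In this last case we use Maurey's sampling argument, as in Oliveira [2016]. Let $v$ be the average of $s$ independent vectors, each equal to $\|u\|_1\operatorname{sign}(u_k)$ times the $k$th basis vector with probability $|u_k|/\|u\|_1$. Then $v\in\mathcal C$ and $\mathbb Ev=u$, so

$$\frac\ell2\|u\|_2^2\le\mathbb E\|\Phi v\|_N^2\le\|\Phi u\|_N^2+\frac{2K^2\|u\|_1^2}s\le\frac{34\lambda^2s}\ell .\qquad∎$$

Theorem 3.1 is the case $b'=b$ and $e=R+\xi$.

### A.3 CONTROL OF THE RANDOM SETS

Throughout, $N\ge N_1$. In particular, $N\ge\log(2p/\varepsilon)$.

#### A.3.1 The Martingale Set

Let $\bar\xi$ be $Y$ minus its conditional mean given the start of each interval. Under Assumption 2, $Y=b+r_{\theta_0}+\bar\xi$. Define $\overline{\mathcal T}_{\rm mart}$ as $\mathcal T_{\rm mart}$, with $\bar\xi$ in place of $\xi$.

**Theorem A.6.** *For $\lambda\ge\lambda_1$, we have $\mathbb P(\mathcal T_{\rm mart}^c\cap\mathcal T_{\rm comp})\le\varepsilon$. If $n\ge\sqrt d$, the same holds for $\overline{\mathcal T}_{\rm mart}$.*

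*Proof.* Reveal the paths one after another, each in time order. Ellipticity gives, for some $\nu\le C$,

$$\mathbb E\big[\exp\langle y,\sigma^{-1}(X^{(j)}_{t_{i-1}})\xi_i^j\rangle\,\big|\,\text{past}\big]\le e^{\nu^2n|y|^2/2}.\tag{13}$$

For $\bar\xi$, use the notation of Lemma A.1 to write

$$X_h=x_h+Q_h-\int_0^h(b(X_t)-b(x_t))\,\mathrm dt.$$

The integral has $\psi_2$ norm at most $Ch\sqrt{dh}\le C\sqrt h$, uniformly in $x$. Centring and Cauchy–Schwarz then give (13) for $\bar\xi$. We use only (13) from now on.

Put $T=N/(4\nu^2)$. Iterating (13) shows that, for fixed $v$,

$$\mathbb E\exp\Big(T\big[\langle\xi,\Phi v\rangle_N-\tfrac18\|\Phi v\|_N^2\big]\Big)\le1 .$$

We pass to all vectors by a weighted countable cover, an idea used for $\ell_1$ penalties by Barron et al. [2008]. Let $q=s/(ep)$ and $\delta=\nu K^{-1}\sqrt{\log(ep/s)/N}$. Then

$$\sum_{v\in\delta\mathbb Z^p}q^{\|v\|_1/\delta}=\Big(\frac{1+q}{1-q}\Big)^p\le e^s .$$

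By a union bound, with probability at least $1-\varepsilon$, every $v\in\delta\mathbb Z^p$ satisfies

$$\langle\xi,\Phi v\rangle_N\le\tfrac18\|\Phi v\|_N^2+T^{-1}\Big[\frac{\|v\|_1}\delta\log\frac{ep}s+s+\log\frac1\varepsilon\Big].\tag{14}$$

Given $u$, round its coordinates independently and without bias to adjacent lattice points. The resulting $v$ has $\mathbb E\|v\|_1=\|u\|_1$ and $\operatorname{Var}v_k\le\delta|u_k|$. On $\mathcal T_{\rm comp}$, therefore,

$$\mathbb E\|\Phi v\|_N^2\le\|\Phi u\|_N^2+2K^2\delta\|u\|_1.$$

Averaging (14) over the rounding gives

$$\langle\xi,\Phi u\rangle_N\le\tfrac18\|\Phi u\|_N^2+\tfrac{17}4\nu K\sqrt{\frac{\log(ep/s)}N}\,\|u\|_1+\frac{4\nu^2(s+\log(1/\varepsilon))}N .$$

Since $\rho_\lambda\ge\lambda^2s/K^2$, it suffices to take $C_1\ge34\nu$. ∎

#### A.3.2 The Discretisation Set

**Theorem A.7.** *For $\lambda\ge\lambda_2$, we have $\mathbb P(\mathcal T_{\rm disc}^c)\le\varepsilon$.*

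*Proof.* Put $g=a^{-1}\phi_k$. Then $\langle R,\phi_k\rangle_N$ is the average of $N$ independent copies of

$$U_k=\sum_{i=1}^n\int_{t_{i-1}}^{t_i}\langle g(X_{t_{i-1}}),b(X_t)-b(X_{t_{i-1}})\rangle\,\mathrm dt .$$

By (2) and (8), $\|U_k\|_{\psi_1}\le CK\sqrt{dh}$. In particular, $|\mathbb EU_k|\le CK\sqrt{dh}$. Bernstein's inequality and a union bound give, with probability at least $1-\varepsilon$,

$$\max_k|\langle R,\phi_k\rangle_N-\mathbb EU_k|\le CK\sqrt{dh\log(2p/\varepsilon)/N}.$$

For the other bound on the mean, note that

$$|g(x)-g(y)|\le C(1+\Lambda|\phi_k(x)|)\,|x-y|.$$

Thus Lemma A.3 applies with $G_0\le CK$ and $G_1\le C(1+\Lambda K)\sqrt{dh}$. The term $i=1$ contributes at most $CKh\sqrt{dh}$. As $K\le C\sqrt d$, we conclude that $|\mathbb EU_k|\le C(1+\Lambda K)dh$. ∎

#### A.3.3 Compatibility Condition

**Theorem A.8.** *We have $\mathbb P(\mathcal T_{\rm comp}^c)\le2\varepsilon$.*

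*Proof.* By (2), Jensen's inequality and (7), the bound $\max_k\|\phi_k\|_N^2\le2K^2$ fails with probability at most $pe^{-N}\le\varepsilon$.

Stack the matrices $n^{-1/2}\sigma^{-1}\Phi(X_{t_{i-1}})$, $i\le n$, and multiply by $M^{-1}\mathbf 1_{F\le M}$. The resulting matrix $Z$ has columns of norm at most one. For $u\in\mathcal C$, Assumption 4 and (2) give

$$M^2\,\mathbb E|Zu|^2\ge\ell\|u\|_2^2-\frac{\ell\|u\|_1^2}{128s}\ge\frac78\ell\|u\|_2^2 .$$

Apply Lemma A.2 with $\delta=\ell/(64sM^2)$. With probability at least $1-\varepsilon$, all $u\in\mathcal C$ satisfy

$$\|\Phi u\|_N^2\ge\Big(\frac{49}{64}-\frac14\Big)\ell\|u\|_2^2\ge\frac\ell2\|u\|_2^2.\qquad∎$$

### A.4 PROOF OF THEOREM 3.4

Work on the intersection of $\mathcal T_{\rm comp}$, of $\overline{\mathcal T}_{\rm mart}$ at $\lambda_1$, and of the event

$$\frac1{nN}\sum_{i,j}|X^{(j)}_{t_{i-1}}|^2\le Cd.$$

By Theorems A.6 and A.8, together with (7) and (8), it has probability at least $1-4\varepsilon$. On this intersection, the martingale inequality holds for every $\lambda\ge\lambda_1$, and the empirical mean of $\omega^2$ is at most $Cdh$.

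At step $m$, the responses are $b+\bar\xi+E_m$, where

$$E_0=r_{\theta_0},\qquad E_m=r_{\theta_0}-r_{\theta^{(m-1)}}\quad(m\ge1).$$

We prove by induction that

$$\|E_m\|_N^2\le\rho_{\lambda^{(m)}}/16 .\tag{15}$$

First observe what (15) implies. After adding the permitted numerical error, the perturbation $E$ satisfies $\|E\|_N^2\le\rho_{\lambda^{(m)}}/4$. Since

$$\langle E,\Phi u\rangle_N\le\tfrac18\|\Phi u\|_N^2+2\|E\|_N^2,$$

condition (11) holds for $e=\bar\xi+E$. Lemma A.5 therefore applies to $\theta^{(m)}$.

For $m=0$, Lemma A.4 gives $\|E_0\|_N^2\le Cd/n$, while $\rho_{\lambda^{(0)}}\ge\ell/(\kappa s)$. Thus (15) follows from (5).

For $m\ge1$, put $\lambda=\lambda^{(m)}$ and $w=\theta^{(m-1)}-\theta_0$. Minimality of $m_*$ gives $\lambda<\ell/s$. Lemma A.5 at the previous step gives

$$\|\Phi w\|_N^2\le44\lambda^2s/\ell,\qquad\|w\|_1\le44\lambda s/\ell\le44 .$$

Lemma A.4 is deterministic, so it applies to this data-dependent $w$. It yields

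$$\|E_m\|_N^2\le Cdh\|w\|_1^2+Cdh^2\|\Phi w\|_N^2\le C\kappa\Big(\frac{sd}{n\ell}+\frac d{n^2}\Big)\rho_\lambda .$$

By (5), this proves (15). Lemma A.5 at $m=m_*$ gives the three bounds. ∎

### A.5 PROOFS OF THE LOWER BOUNDS

#### A.5.1 A Common Construction

Let $D=4\lfloor d/16\rfloor$. There is a matrix $A\in\{\pm D^{-1/2}\}^{D\times p}$ such that

$$\big||Av|-\|v\|_2\big|\le\tfrac1{100}\big(\|v\|_2+\|v\|_1/\sqrt s\big)\quad\text{for all }v.\tag{16}$$

Indeed, for random signs, the expected supremum of the left side over $\{\|v\|_2\le1,\|v\|_1\le\sqrt s\}$ is at most $C\sqrt{s\log(ep/s)/D}$ [Vershynin, 2018, Theorem 9.1.1 and Section 10.3].

Choose a block size $J\le s$, and form $q=\lfloor p/J\rfloor$ disjoint blocks of $J$ indices. Let $e_1,\dots,e_q$ be their indicator vectors, normalised in $\ell_2$, and let $\Pi$ be the projection onto their span. Put $\bar u=(\langle e_g,u\rangle)_{g\le q}$, padded with zeros.

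Write the state as $x=(x',x'',y)\in\mathbb R^D\times\mathbb C^D\times\mathbb R^D$. Any remaining coordinates are independent Brownian motions. For a function $\chi:\mathbb R^D\to\mathbb C^D$, set $\phi_0=0$ and

$$\Phi(x)u=\big(A(I-\Pi)u,\ \operatorname{diag}(\chi(y))A\bar u,\ 0\big).$$

The diffusion coefficient is block diagonal. It is the identity on $(x',x'')$, and its last block depends only on $y$. The law of $y$ therefore does not depend on $\theta_0$.

We have $\|(I-\Pi)u\|_1\le2\|u\|_1$, $\|\bar u\|_1\le\|u\|_1$ and $\|(I-\Pi)u\|_2^2+\|\bar u\|_2^2=\|u\|_2^2$. Hence (16) gives

$$\tfrac12\|u\|_2^2\le|A(I-\Pi)u|^2+|A\bar u|^2\le2\|u\|_2^2\quad\text{on }\mathcal C.$$

In every case below, $|\chi_l|\le400$, $\mathbb E|\chi_l(y_t)|^2\ge1/8$, and each $\phi_k$ is $C$-Lipschitz. Thus $\ell=1/16$ and $K,M\le C$ are admissible. The model is normalised for every $s$-sparse $\theta_0$ with $\|\theta_0\|_1\le1$.

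Let $s'=\lfloor s/J\rfloor$, so that $q/s'\ge\lfloor p/s\rfloor\ge16$. Our hypotheses are

$$\theta_S=\frac\delta{\sqrt{s'}}\sum_{g\in S}e_g,\qquad|S|=s' .$$

They are $s$-sparse and satisfy $\|\theta_S\|_1\le\delta\sqrt s$. Suppose that, for $\delta\le\delta_0$, they give normalised models and the laws of the observations satisfy $\mathrm{KL}(\mathbb P_{\theta_S}\|\mathbb P_0)\le N\mathcal I\delta^2$.

Take a largest family $\mathcal F$ of sets $S$ whose pairwise symmetric differences have size at least $s'/2$. Disjoint sets show that $|\mathcal F|\ge16$. The sparse Varshamov–Gilbert bound gives $\log|\mathcal F|\ge cs'\log(q/s')$ [Massart, 2007, Lemma 4.10]. Choose

$$\delta^2=\min\Big\{\delta_0^2,\ \frac{\log|\mathcal F|}{4N\mathcal I}\Big\}.$$

The hypotheses are $\delta/\sqrt2$-separated. By Fano's inequality, every estimator has, under one of them and with probability at least $1/2$, an error of at least

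$$c\min\Big\{\delta_0,\ \frac{\eta_N}{\sqrt{J\mathcal I}}\Big\}.\tag{17}$$

#### A.5.2 Proof of Theorem 4.1(a)

Take $J=1$, $\chi_l\equiv1$ and $\sigma=I_d$. The drifts are constant, so $\delta_0=1$ is admissible. Girsanov's theorem gives $\mathcal I=1$. Apply (17). ∎

#### A.5.3 Proof of Theorem 4.1(b)

Noise is known to be able to produce periodic mean-field motion [Scheutzow, 1985]. We construct a driftless elliptic system whose period is the sampling step.

*Step 1: the diffusion coefficient.* Let $\omega^2=2n$ and $\varrho=1/400$. Define

$$\zeta_l=e^{\mathrm i(\omega y_l+\alpha_l)},\qquad U=\frac1D\sum_l\zeta_l,\qquad V=\frac1D\sum_l\zeta_l^2 .$$

Give each of the four values $\pm\alpha,\pm(\alpha+\pi/2)$ to a quarter of the phases $\alpha_l$, where $\cos\alpha-\sin\alpha=2\varrho$. Then $U=\varrho$ and $V=0$ at $y=0$.

On the set $\mathcal D=\{||U|-\varrho|\le\varrho/2,\ |V|\le1/2\}$, put

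$$w=-2\Big(2\pi\mathrm iU+\varrho\frac U{|U|}\Big),\qquad\Gamma=\frac{w-\bar wV}{1-|V|^2}.$$

Then $\Gamma+\bar\Gamma V=w$ and $|\Gamma|\le2|w|\le42\varrho<1/8$. Using a cutoff, extend $\Gamma$ to a fixed smooth function of $(U,V)$ with $|\Gamma|\le1/8$. Let

$$\mathrm dy_l=\sqrt{1+\operatorname{Re}(\bar\Gamma\zeta_l)}\ \mathrm dW_l .$$

This coefficient is smooth, has bounded derivatives, and satisfies Assumption 3 with $c_1=2$. Itô's formula gives

$$\mathrm dU=-n\big(U+\tfrac12(\Gamma+\bar\Gamma V)\big)\mathrm dt+\mathrm dQ,\qquad\mathrm dV=-4n(V+B)\,\mathrm dt+\mathrm dQ'.$$

Here $|B|\le1/8$, and the martingales $Q,Q'$ have quadratic variation at rate at most $Cn/D$. Until the exit time $\tau$ from $\mathcal D$,

$$\mathrm dU=2\pi\mathrm in\,U\,\mathrm dt-n(|U|-\varrho)\frac U{|U|}\,\mathrm dt+\mathrm dQ.\tag{18}$$

Consequently $\mathrm d|U|=-n(|U|-\varrho)\mathrm dt+O(n/D)\mathrm dt+\mathrm dQ''$, where $Q''$ obeys the same quadratic variation bound.

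*Step 2: stability.* Consider a real process $\mathrm dZ=-\beta Z\,\mathrm dt+\mathrm d\mathcal M$ with $Z_0=0$, $\beta\ge n$ and $\mathrm d\langle\mathcal M\rangle\le C'n\,\mathrm dt/D$. Then $\mathbb EZ_t^2\le C'/D$. By Itô's formula, $\exp(DZ^2/(2C'))$ has drift at most $n/2$. Optional stopping gives

$$\mathbb P\Big(\sup_{t\le1}|Z_t|\ge z\Big)\le(1+n)\,e^{-Dz^2/(2C')}.$$

By variation of constants, for $t\le\tau$,

$$||U_t|-\varrho|\le C/D+|Z_t^{(1)}|,\qquad|V_t|\le\tfrac18+|Z_t^{(2)}|+|Z_t^{(3)}|,$$

where the $Z^{(k)}$ are processes of this form, driven by the stopped martingales. Since $n\le sd\le d^2$, for $C_5$ large enough we obtain

$$\mathbb P(\tau\le1)\le Cne^{-cD}\le1/D,\qquad\mathbb E\big[(|U_t|-\varrho)^2\mathbf 1_{t\le\tau}\big]\le C/D.\tag{19}$$

*Step 3: aliasing.* Put $\widetilde U_t=e^{-2\pi\mathrm int}U_t$. By (18) and (19),

$$\mathbb E\big[|\widetilde U_t-\widetilde U_{t_{i-1}}|^2\mathbf 1_{\tau>1}\big]\le C/D\quad\text{for }t\in[t_{i-1},t_i].$$

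The function $e^{2\pi\mathrm int}$ integrates to zero on each sampling interval. Using $|U|\le1$ on $\{\tau\le1\}$, we deduce

$$\mathbb E\Big|\int_{t_{i-1}}^{t_i}U_t\,\mathrm dt\Big|^2\le\frac{Ch^2}D.\tag{20}$$

*Step 4: information.* Take $\chi_l=U/\varrho$ for every $l$, and $J=\lceil n/d\rceil\le s$. The function $U$ is $\omega/\sqrt D$-Lipschitz, so $\phi_k$ has Lipschitz constant at most $\omega/(\varrho\sqrt{JD})\le C$. By (19), $\mathbb E|\chi_l(y_t)|^2\ge1/8$.

Reveal the entire path of $y$, which can only increase the relative entropy. Under $\theta_S$, the increments of $x''$ are then independent Gaussian vectors with covariance $hI_{2D}$ and means

$$-\varrho^{-1}A\bar\theta_S\int_{t_{i-1}}^{t_i}U_t\,\mathrm dt.$$

The other coordinates carry no information. By (20), $\mathrm{KL}(\mathbb P_{\theta_S}\|\mathbb P_0)\le CN\delta^2/d$. Apply (17) with $\mathcal I=C/d$, $\delta_0=s^{-1/2}$ and $J\le(n+d)/d$. ∎

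#### A.5.4 Proof of Theorem 4.1(c)

Take $\sigma=I_d$, $J=s$ and $\chi_l=e^{\mathrm i\omega y_l}$ with $\omega^2=sd$. Each $\phi_k$ has Lipschitz constant at most $\omega/\sqrt{sD}\le C$. Under a hypothesis $\theta_S$, the drift of $x''_l$ is $\pm ze^{\mathrm i\omega y_l}$, where $z=\delta/\sqrt D\le1$.

Condition on the recorded values of $y$, and write $\mathbb E'$ for the conditional expectation. The increments of $x''$ are then independent across coordinates and intervals. Each is an $\mathcal N(0,hI_2)$ variable shifted by $\pm zG$, where $G$ is the integral of $e^{\mathrm i\omega y_l}$ over the interval.

An increment of a Brownian bridge over a lag $r$ has variance $r(h-r)/h$, and

$$\int_0^he^{-\omega^2r(h-r)/(2h)}\mathrm dr\le8/\omega^2.$$

Hence $|\mathbb E'G|\le8/\omega^2$ and $\mathbb E'|G|^2\le16h/\omega^2$.

Let $G'$ be a conditionally independent copy of $G$. The relative entropy of one increment is at most its chi-square divergence, which equals

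$$\mathbb E'e^{z^2\operatorname{Re}(G\overline{G'})/h}-1\le\frac{z^2|\mathbb E'G|^2}h+\frac{z^4(\mathbb E'|G|^2)^2}{h^2}\le\frac{320\,z^2n}{\omega^4}.$$

Here we used $e^x\le1+x+x^2$ for $|x|\le1$. Summing over the $NDn$ increments gives $\mathcal I=320n^2/(sd)^2$. Apply (17) with $\delta_0=s^{-1/2}$. ∎

#### A.5.5 Proof of Proposition 4.2

Use the model of Section A.5.4 with $\theta_0=e_1/\sqrt s$, so that $\|\theta_0\|_1=1$. The conditional mean of $e^{\mathrm i\omega y_l}$ decays by the factor $e^{-\omega^2t/2}$ over a time $t$. Therefore

$$Y=b_{\gamma\theta_0}+\bar\xi,\qquad\gamma=n\int_0^he^{-sdt/2}\,\mathrm dt\le1-\frac{sd}{6n}.$$

By Theorems A.6 and A.8, with probability at least $1-3\varepsilon$, Lemma A.5 applies at $\lambda_1$ with $b'=b_{\gamma\theta_0}$ and $e=\bar\xi$. It gives

$$\|\operatorname{Lasso}(Y,\lambda_1)\|_1\le\gamma+Cs\lambda_1.$$

The $\ell_1$ norm of a Lasso solution cannot increase with the penalty, so the same bound holds for all $\lambda\ge\lambda_1$. Finally, restricting to the support of $\theta_0$ shows that every $\theta$ satisfies $\|\theta-\theta_0\|_2\ge(1-\|\theta\|_1)/\sqrt s$. The claim follows. ∎
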